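\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem1}{Theorem}
\newtheorem{notation}{Notation}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\title{The Ratio of Bundled to Separate Revenue\\for I.I.D.\ Items and Any Number of Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two ways of selling $k$ items to $n$ additive buyers when all $nk$ values are i.i.d.: an optimal auction for the bundle of all items, and an optimal auction for each item. For one buyer, Kupfer \cite{kupfer} showed that the worst-case ratio of the two revenues, over all $k$ and all distributions, is $55.9\ldots\%$. We determine this ratio for every other number of buyers. It is $44.47\ldots\%$ for two buyers and exactly $1/n$ for $n\geq3$. When $k$ is also given, we show that the worst-case ratio is, up to absolute constant factors, $1/k$ times the expected maximum of $n$ independent $\Bin(k,1/n)$ variables.
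\end{abstract}

\section{Introduction}
A seller has $k$ items and faces $n$ additive buyers. Every buyer's value for every item is drawn independently from the same known distribution $F$. Myerson's theory \cite{myerson} gives the seller two simple options. She can run an optimal auction for each item, and earn $SRev_n(F^k)$. Or she can run one optimal auction for the bundle of all items, and earn $BRev_n(F^k)$. Let
\[
r(n,k)=\inf_F\frac{BRev_n(F^k)}{SRev_n(F^k)},\qquad r_n=\inf_k r(n,k),
\]
where $F$ ranges over the distributions on $\mathbb{R}_+$ whose optimal revenue is positive and finite.

Hart and Nisan \cite{hn} proved that $r_1$ lies between $1/4$ and $57\%$, and Kupfer \cite{kupfer} found that $r_1=0.559\ldots$. With one buyer, the bundle loses revenue because the seller does not know how many items the buyer wants. More buyers have two opposite effects. Competition reduces this loss, but the bundle serves only one buyer, while separate auctions can serve all $n$. We ask what becomes of Kupfer's constant when both effects are present.

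Bundled and separate auctions have been compared since the work of Palfrey \cite{palfrey}; see also \cite{chakraborty}. Yao \cite{yao} determined the optimal revenue in our setting up to a constant factor. As for $r_n$, Kupfer's theorem gives $r_n\geq0.559/n$, because $n$ buyers yield at most $n$ times the revenue of one. We know of no better earlier bound for general $F$. The closest other work asks how many buyers a bundle auction needs in order to match a one-buyer benchmark \cite{ffr,bcflw,huang}. In particular, Huang \cite{huang} proved that for independent \emph{regular} items, a second-price auction for the bundle with two buyers earns at least the optimal revenue from one buyer. For regular $F$ this gives a ratio of at least $1/n$ for all $n\geq2$. The distributions behind Kupfer's constant are not regular, and we show that without regularity a third buyer is needed.

\begin{theorem}\label{main}
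Let $\rho=0.8894\ldots$ be the constant of Notation~\ref{constants}. Then
\[
r_2=\frac{\rho}{2}=0.4447\ldots\qquad\text{and}\qquad r_n=\frac1n\quad\text{for every }n\geq3 .
\]
Moreover, $BRev_3(F^k)\geq SRev_1(F^k)$ for every $k$ and $F$. This is false with $BRev_2$ in place of $BRev_3$.
\end{theorem}

Our examples for Theorem~\ref{main} have far more items than buyers. For general $n$ and $k$, the ratio is governed by a balls-in-bins quantity. Let $M(\lambda)$ be the expected maximum of $n$ independent $\Bin(k,\lambda/n)$ variables. For $\lambda=1$, each variable is distributed as the load of one bin when $k$ balls are thrown into $n$ bins.

\begin{theorem}\label{load}
There are constants $0<\eta_2\leq\eta_3\leq\cdots$ tending to $1$ such that, for all $n\geq2$, $k\geq1$ and $0<\lambda\leq n$,
\[
\frac{\eta_n}{1+\lambda}\cdot\frac{M(\lambda)}{k}\ \leq\ r(n,k)\ \leq\ \frac{1}{1-e^{-\lambda}}\cdot\frac{M(\lambda)}{k}.
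\]
In particular, $r(n,k)=\Theta(M(1)/k)$, with absolute constants.
\end{theorem}

Varying $\lambda$ gives the leading constant in three regimes that are familiar from the maximum-load problem \cite{rs}. In the remaining cases, such as $k=\Theta(n\ln n)$, we determine only the order of magnitude.

\begin{corollary}\label{regimes}
Let $n\to\infty$ and $k=k(n)$.
\begin{enumerate}
\item If $k/(n\ln n)\to\infty$, then $r(n,k)\sim1/n$.
\item If $k=n^{1+o(1)}$ and $k=o(n\ln n)$, then $r(n,k)\sim\dfrac{\ln n}{k\ln\big((n\ln n)/k\big)}$.
\item If $k=n^{\alpha+o(1)}$, where $0<\alpha<1$ and $\frac1{1-\alpha}$ is not an integer, then $r(n,k)\sim\frac1k\lfloor\frac1{1-\alpha}\rfloor$.
\end{enumerate}
\end{corollary}

\section{Notation and Preliminaries}
Let $Rev_n(F)$ be the supremum of the revenues of truthful, individually rational auctions of one item to $n$ buyers with independent values drawn from $F$. Thus $SRev_n(F^k)=kRev_n(F)$, and $BRev_n(F^k)$ is $Rev_n$ of the sum of $k$ independent draws from $F$. We also use the following notation.
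\begin{itemize}
\item For $0<q\leq1$ and $X\sim F$, let $Q_F(q)=\sup\{x:\PP(X\geq x)\geq q\}$ and $R_F(q)=qQ_F(q)$. The least concave nondecreasing majorant of $R_F$ is $\hat R_F$.
\item $U_j$ is the minimum of $j$ independent uniform variables on $[0,1]$.
\item With $k$ understood, $\beta_n(q)=Rev_n(\Bin(k,q))$ is the bundle revenue for $\Ber(q)$ values, and $c=kq$ is a buyer's mean value for that bundle.
\end{itemize}

We use Myerson's theorem in its revenue-curve form \cite{myerson,br} (see \cite{ms} for distributions without densities):
\begin{equation}\label{myerson}
Rev_1(F)=\sup_qR_F(q),\qquad Rev_n(F)=n\,\EE\,\hat R_F(U_{n-1})\quad(n\geq2).
\end{equation}
It shows that $Rev_n$ is monotone under first-order stochastic dominance, and that $Rev_n\leq nRev_1$. Also, $Rev_n$ is nondecreasing in $n$, since a buyer can be ignored.

For a random variable $N$ on the nonnegative integers, write
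\[
f_t=\PP(N=t),\qquad h_t=\PP(N\geq t),\qquad G_t=\PP(N\leq t).
\]
If $N$ is binomial or Poisson, then $N$ is log-concave, so $h_{t+1}/h_t$ is nonincreasing on its support. The virtual value $\varphi(t)=t-h_{t+1}/f_t$ is then increasing, and $\hat R$ has slope $\varphi(t)^+$ on $[h_{t+1},h_t]$. Integrating \eqref{myerson} by parts gives
\begin{equation}\label{virtual}
Rev_n(N)=\EE\,\varphi(T)^+,\quad\text{where $T$ is the maximum of $n$ independent copies of $N$.}
\end{equation}

For two buyers with i.i.d.\ integer values $N,N'$, consider the auction with integer reserve $d\geq0$ in which the higher bid wins, ties favor the first buyer, and the winner pays the least integer bid with which he would have won. It is truthful. When it sells, it collects $\max\{d,\min(N+1,N')\}$, so its revenue is
\begin{equation}\label{gd}
g_d(N)=d\,(1-G_{d-1}^2)+\sum_{t\geq d}h_th_{t+1}.
\end{equation}
For binomial or Poisson $N$, summation by parts gives $g_d(N)=\EE[\varphi(T)\mathbf 1_{T\geq d}]$, with $T=\max(N,N')$.

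\begin{notation}\label{constants}
Let $\gamma_d(c)=g_d(\Poi(c))$. We need two constants.
\begin{enumerate}
\item $c_*=6.8054\ldots$ is the mean of the Poisson distribution with $5h_5=6h_6$, that is, with $\varphi(5)=0$. It is unique because $h_6/f_5$ increases with the mean.
\item $\rho=\gamma_5(c_*)/c_*=\gamma_6(c_*)/c_*$. Numerically, $0.88940<\rho<0.88941$.
\end{enumerate}
\end{notation}

\section{Upper Bound}
The upper bounds in both theorems come from values in $\{0,1\}$.

\begin{theorem1}
We have $r_2\leq\rho/2$, and $r_n\leq1/n$ for every $n$. For $0<\lambda\leq n$ we have $k\,r(n,k)\leq M(\lambda)/(1-e^{-\lambda})$.
\end{theorem1}
\begin{proof}
Let $F=\Ber(q)$. Then $SRev_n(F^k)=k(1-(1-q)^n)$, and $BRev_n(F^k)\leq\EE T$, where $T$ is the highest value for the bundle. Taking $q=\lambda/n$ proves the last claim.

Next fix $n$, take $q=k^{-1/2}$ and let $k\to\infty$. The separate revenue is $(1-o(1))nc$. Since $\EE(T-c)^2\leq nc$, we have $\EE T\leq c+\sqrt{nc}=(1+o(1))c$. Hence $r_n\leq1/n$.

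Finally take $n=2$ and $q=c_*/k$, and let $k\to\infty$. The separate revenue tends to $2c_*$. The contribution of $T=t$ to \eqref{virtual} is at most $2tc_*^t/t!$, so by dominated convergence the bundle revenue tends to $Rev_2(\Poi(c_*))$. As $\varphi(5)=0$, this limit is $\gamma_5(c_*)=\rho c_*$.
\end{proof}

In the last example $SRev_1(F^k)=c_*$, so $BRev_2(F^k)<SRev_1(F^k)$ for large $k$.

\section{Lower Bound}
Following \cite{hn,kupfer}, we first treat Bernoulli values and then pass to a general distribution. Lemmas~\ref{median} and~\ref{three} handle three buyers. The second-highest bundle value can have expectation below $c$, but an exact identity shows that the deficit is smaller than what the seller gains from the values being integers. Lemmas~\ref{small}--\ref{two} handle two buyers by comparison with the Poisson limit. The comparison has a relative error of order $1/k$, which we recover at the end by applying the Bernoulli bound at every quantile of $F$. Lemma~\ref{welfare} is the estimate needed for Theorem~\ref{load}.

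We use the following known inequality, whose sharp constant is $0.4688\ldots$.

\begin{lemma}[Baillon, Cominetti and Vaisman \cite{bcv}]\label{atom}
If $S$ is a sum of independent Bernoulli variables and has variance $\sigma^2>0$, then $\PP(S=t)\leq1/(2\sigma)$ for all $t$.
\end{lemma}

The same bound holds for signed sums, which are translates of such sums. By a limit, it holds for the difference of two independent Poisson variables.

\begin{lemma}\label{median}
Let $N_1,N_2,N_3$ be independent $\Bin(k,q)$ variables, with $k\geq2$ and $c\geq1/2$. Then
\[
\EE\med(N_1,N_2,N_3)\geq c-\frac1{4\sqrt2}.
\]
If $q\geq1/2$, then $\EE\med(N_1,N_2,N_3)\geq c$ for every $k\geq1$.
\end{lemma}
\begin{proof}
For $x\in\mathbb Z^3$ let $\mu(x)=\med(x)-(x_1+x_2+x_3)/3$. This function is odd, and adding $(1,1,1)$ to $x$ does not change it. The sum $\sum_i[\med(x+e_i)-\med(x-e_i)]$ is $2$ if the coordinates are distinct, $2$ if exactly two are equal, and $0$ if all are equal. Hence
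\[
\sum_{i=1}^3[\mu(x+e_i)-\mu(x-e_i)]=-2\cdot\mathbf 1_{x_1=x_2=x_3}.
\]
Let $Y$ be a vector of three independent $\Ber(q)$ variables. Then
\[
\EE\mu(x+Y)=\big(q^3+(1-q)^3\big)\mu(x)+q(1-q)^2\sum_i\mu(x+e_i)+q^2(1-q)\sum_i\mu(x-e_i).
\]
The formula for $\EE\mu(x-Y)$ has the two sums exchanged, so
\[
\EE\mu(x+Y)-\EE\mu(x-Y)=-2q(1-q)(1-2q)\mathbf 1_{x_1=x_2=x_3}.
\]
Write $(N_1,N_2,N_3)=Y_1+\dots+Y_k$, and reverse the signs of the summands one at a time, as in Lindeberg's method. Since $\mu$ is odd, the telescoping sum gives
\begin{equation}\label{identity}
\EE\med(N_1,N_2,N_3)-c=-q(1-q)(1-2q)\sum_{j=1}^k\pi_j,
\end{equation}
where $\pi_j$ is the probability that the three coordinates of $\sum_{i<j}Y_i-\sum_{i>j}Y_i$ are equal. This settles the case $q\geq1/2$.

For $q<1/2$, note that these coordinates are independent signed Bernoulli sums of variance $\sigma^2=(k-1)q(1-q)$. Apply Lemma~\ref{atom} to the difference of the first two, and then to the third. This gives $\pi_j\leq\frac1{2\sqrt2\sigma}\cdot\frac1{2\sigma}$. So the right side of \eqref{identity} is at least $-\frac{k-2c}{4\sqrt2(k-1)}\geq-\frac1{4\sqrt2}$.
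\end{proof}

\begin{lemma}\label{three}
For all $k$ and $q$, $\beta_3(q)\geq c$.
\end{lemma}
\begin{proof}
If $q\geq1/2$, a second-price auction suffices by Lemma~\ref{median}. If $c\leq0.9$, the posted price $1$ earns at least $1-e^{-3c}\geq c$. So assume that $q<1/2$ and $c>0.9$, which forces $k\geq2$.

Every atom of $\Bin(k,q)$ is now at most $1/2$. Indeed, $f_0\leq e^{-0.9}$, the odd values have total probability $\frac12(1-(1-2q)^k)$, and the positive even values have total probability $\frac12(1+(1-2q)^k)-(1-q)^k$.

Sell to the highest bidder, breaking ties by a uniformly random priority order, and charge the least integer bid with which he would have won. This auction is truthful. The payment is the median bid plus a surcharge of $0$ or $1$. The surcharge is $1$ with probability $1/2$ if the bids are distinct, and with probability $2/3$ if only the two lower bids are equal. Its expectation is therefore
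\begin{align*}
\sum_th_{t+1}f_t(3G_{t-1}+2f_t)
&=\sum_t\int_{G_{t-1}}^{G_t}\Big(3u(1-u)-f_t\big(2u-\tfrac12\big)\Big)du\\
&\geq\frac12-\frac12\int_0^1\big(2u-\tfrac12\big)^+du=\frac7{32}.
\end{align*}
The first equality holds term by term. Since $7/32>1/(4\sqrt2)$, Lemma~\ref{median} completes the proof.
\end{proof}

We turn to two buyers. When $c$ is small, the bundle earns much more than $\rho c$.

\begin{lemma}\label{small}
If $0<c\leq1.13$, then $c/\beta_2(q)\leq0.5+0.55c$.
\end{lemma}
\begin{proof}
Put $h=h_1$. Since $c=\sum_{t\geq1}h_t$ and $h_{t+1}/h_t\leq h_2/h$ for $t\geq1$, we have $c(1-h_2/h)\leq h$. Thus
\[
\beta_2(q)\geq g_1\geq2h-h^2+hh_2\geq2h-h^3/c .
\]
Also $h\leq\min(c,1)$, and $h\geq1-e^{-c}\geq c/(1+\frac c2+\frac{c^2}{12})\geq c/(1+0.6c)$. By concavity in $h$, it suffices to check that $(0.5+0.55c)(2h-h^3/c)/c\geq1$ at these two ends. At the lower end the left side is
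\[
\frac{1+1.8c+1.13c^2+0.396c^3}{1+1.8c+1.08c^2+0.216c^3}\geq1 .
\]
At the upper end it is $1+0.6c-0.55c^2\geq1$ if $c\leq1$. Otherwise it is $(0.5+0.55c)(1-(1-1/c)^2)\geq1.05\cdot0.98>1$.
\end{proof}

For $1\leq c\leq17$ we use the reserves in Table~\ref{tab}. For a row with segment $[c_1,c_2]$ and reserve $d$, define
\[
m(c)=\gamma_d(c)-\rho c,\qquad K=\frac{0.27}{d}+(2c_1)^{-3/2},\qquad\omega=(c_2-c_1)\sqrt{K/2}.
\]
Let $\xi=(d-1)/c$, except in the second row, where we let $\xi=0.7$. Let $\kappa$ be the maximum of $c/(8d(1-\xi^2))$ over the segment. This function of $c$ is convex, so its maximum is at an end point. Thus every entry comes from evaluating an explicit expression at the end points. The table shows that in every row
\begin{equation}\label{check}
m(c_1),m(c_2)\geq0,\qquad s:=\sqrt{m(c_1)}+\sqrt{m(c_2)}\geq\omega,\qquad\kappa\leq\tfrac13 .
\end{equation}

\begin{table}[ht]
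\centering
\begin{tabular}{l|c||c|c|c|c|c}
\hline
Segment & $d$ & $\gamma_d$ at the ends & $m$ at the ends, $\geq$ & $s\geq$ & $\omega\leq$ & $\kappa\leq$\\
\hline
$[1,1.75]$   & 1 & 1.0545, 1.5643 & 0.165, 0.0078 & 0.49 & 0.42 & 0.22\\
$[1.75,2]$   & 2 & 1.7064, 1.9170 & 0.149, 0.138  & 0.75 & 0.10 & 0.25\\
$[2,3]$      & 2 & 1.9170, 2.6700 & 0.138, 0.0017 & 0.41 & 0.37 & 0.22\\
$[3,4]$      & 3 & 2.7501, 3.5823 & 0.081, 0.024  & 0.43 & 0.29 & 0.23\\
$[4,5]$      & 4 & 3.5692, 4.4800 & 0.011, 0.032  & 0.28 & 0.24 & 0.29\\
$[5,5.44]$   & 4 & 4.4800, 4.8398 & 0.032, 0.0013 & 0.21 & 0.10 & 0.25\\
$[5.44,6]$   & 5 & 4.8396, 5.3656 & 0.0011, 0.029 & 0.20 & 0.12 & 0.30\\
$[6,c_*]$    & 5 & 5.3656, 6.0528 & 0.029, \textbf{0} & 0.17 & 0.16 & 0.27\\
$[c_*,7]$    & 6 & 6.0528, 6.2415 & \textbf{0}, 0.015 & 0.12 & 0.04 & 0.31\\
$[7,8.15]$   & 6 & 6.2415, 7.2594 & 0.015, 0.010  & 0.22 & 0.21 & 0.30\\
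$[8.15,9.5]$ & 7 & 7.2592, 8.4795 & 0.010, 0.030  & 0.27 & 0.23 & 0.32\\
$[9.5,11]$   & 8 & 8.4819, 9.8362 & 0.032, 0.052  & 0.40 & 0.23 & 0.33\\
$[11,13]$    & 9 & 9.8579, 11.6308 & 0.074, 0.068 & 0.53 & 0.29 & 0.33\\
$[13,17]$    & 10 & 11.6945, 15.2089 & 0.132, 0.088 & 0.65 & 0.53 & 0.32\\
\hline
\end{tabular}
\caption{Reserves for two buyers. The two zeros are exact, by the definition of $\rho$.}
\label{tab}
\end{table}

\begin{lemma}\label{poisson}
In every row of Table~\ref{tab}, $\gamma_d(c)\geq\rho c$ on the whole segment. For $c\geq17$, $\gamma_0(c)\geq\rho c$.
\end{lemma}
\begin{proof}
For the Poisson distribution, $dh_t/dc=f_{t-1}$. Differentiating \eqref{gd}, and using $f_{t-1}h_{t+1}+h_tf_t=h_{t-1}h_t-h_th_{t+1}-f_{t-1}f_t$, we get
\[
\gamma_d'=2dG_{d-1}f_{d-1}+h_{d-1}h_d-\sum_{t\geq d-1}f_tf_{t+1}.
\]
Let $P_j=\sum_tf_tf_{t+j}$. Lemma~\ref{atom} gives $P_1\leq1/(2\sqrt{2c})$, so $\gamma_0'=1-P_1>\rho$ for $c\geq17$. As $\gamma_0(17)=15.14\ldots>17\rho$, the second claim follows.

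Now fix a row. Put $a=f_{d-1}$ and $x=(d-1)/c$, so that $f_{d-2}=xa$ and $x\leq3/4$. Then
\[
\gamma_d''=\Big[ah_{d-1}+xah_d-2da^2-2dG_{d-1}(1-x)a\Big]+\sum_{t\geq d-1}\Big(2-\frac{2t+1}{c}\Big)f_tf_{t+1}.
\]
Since $G_{d-1}\geq(1+x)a$, the bracket is at most
\[
(1+x)a-2d(2-x^2)a^2\leq\frac{(1+x)^2}{8d(2-x^2)}\leq\frac{0.27}d .
\]
Extending the sum to all $t\geq0$ adds only positive terms. By $tf_t=cf_{t-1}$, the extended sum is $2P_1-P_0-P_2$, and also $P_0-P_2=P_1/c$. Since $P_1\leq P_0$ by Cauchy--Schwarz, the sum is at most $P_1/c\leq(2c)^{-3/2}$.

Thus $m''\leq K$ on the segment. At $c=(1-\tau)c_1+\tau c_2$, with $0<\tau<1$, it follows that
\[
m(c)\geq(1-\tau)m(c_1)+\tau m(c_2)-\tau(1-\tau)\omega^2\geq\tau(1-\tau)(s^2-\omega^2)\geq0,
\]
by Cauchy--Schwarz and \eqref{check}.
\end{proof}

With one buyer, the passage from Poisson to binomial values involves a single tail probability \cite{kupfer}. Formula \eqref{gd} involves the whole upper tail, and far from the mean the binomial tail is the smaller one. We therefore vary the success probabilities at a fixed mean, a device due to Hoeffding \cite{hoeffding}, and bound the loss along the way.

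\begin{lemma}\label{two}
For all $k$ and $q$, $\beta_2(q)\geq\big(\rho-\frac5{18k}\big)c$.
\end{lemma}
\begin{proof}
Lemma~\ref{small} covers $c\leq1$. Next, $g_0(N)=\EE\min(N+1,N')$, and $\min(y+1,y')$ is concave in each variable. A binomial variable is smaller in convex order than the Poisson variable with the same mean. So $g_0(\Bin(k,q))\geq\gamma_0(c)$, and Lemma~\ref{poisson} covers $c\geq17$. Also, by symmetry and the inequality $(|y|-1)^+\leq y^2/4$,
\[
g_0(\Bin(k,q))=c-\tfrac12\EE(|N-N'|-1)^+\geq c-\tfrac14c(1-q),
\]
which is at least $0.89c$ if $q\geq0.56$.

It remains to treat $\Bin(k,q_0)$, where $q_0\leq0.56$ and $c=kq_0\in[1,17]$. Take $d$ and $\xi$ from a row that contains $c$.

\emph{The path.} For $j\geq k$ and $0\leq p\leq c/(j+1)$, let $q=(c-p)/j$, and let $N$ be an independent sum $\Bin(j,q)+\Ber(p)$. Then $p\leq q\leq q_0$. As $p$ increases, $N$ moves from $\Bin(j,c/j)$ to $\Bin(j+1,c/(j+1))$. Joining these pieces gives a path from $\Bin(k,q_0)$ that converges to $\Poi(c)$.

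Let $W\sim\Bin(j-1,q)$ be independent of $N$, and put $w_t=\PP(W=t)$, $a=w_{d-1}$ and $b=w_{d-2}$. Along the path, $dh_t/dp=-(q-p)(w_{t-1}-w_{t-2})$. So the derivative of $g_d(N)$ in $p$ is $-(q-p)A$, where
\begin{equation}\label{A}
A=(2dG_{d-1}+h_{d+1})(a-b)+\sum_{t\geq d}(h_t+h_{t+2})(w_t-w_{t-1}).
\end{equation}

\emph{The sum in \eqref{A} is at least $-a$.} By telescoping, it equals
\[
\EE\,w_{\max(N,d-1)}+\EE\,w_{\max(N-2,d-1)}-2a .
\]
The hazard rate of $W$ is nondecreasing, so $w_{\max(t,d-1)}\geq a\PP(W\geq t)$ for every integer $t$. It therefore suffices to show that $\PP(W\geq N)+\PP(W\geq N-2)\geq1$.

Write $N=W'+Z$, where $W'$ is a copy of $W$ and $Z\sim\Ber(q)+\Ber(p)$. The variable $D=W-W'$ is symmetric, so the two probabilities add up to $\PP(D\geq Z)+\PP(D\leq2-Z)$. Given $Z\leq1$, this is at least $1+\PP(D=1)$. Given $Z=2$, it is $1-\PP(D=1)$. Since $\PP(Z=2)=pq<1/2$, the claim follows.

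\emph{The first term of \eqref{A}.} We have
\[
\frac ba=\frac{(d-1)(1-q)}{(j-d+1)q}\leq\frac{(d-1)(1-q)}{c-dq}\leq\xi .
\]
The last step uses $d\leq c$, except in the second row, where the fraction is at most $0.44/0.63<0.7$. With $z=\PP(Z=0)=(1-p)(1-q)$, we also have $G_{d-1}\geq z(a+b)$. Hence
\[
A\geq2dz(1-\xi^2)a^2-a\geq-\frac Cz,\qquad\text{where }C=\frac1{8d(1-\xi^2)}.
\]

\emph{Integration.} The derivative of $\Phi=-\ln\PP(N=0)$ in $p$ is $-(q-p)/z$. So $g_d(N)+C\Phi$ is nonincreasing along the path. It tends to $\gamma_d(c)+Cc$ by dominated convergence, as $h_t\leq c^t/t!$. Therefore
\[
g_d(\Bin(k,q_0))\geq\gamma_d(c)-Ck\big(-\ln(1-q_0)-q_0\big).
\]
The function $(-\ln(1-y)-y)/y^2$ is increasing, and is below $5/6$ at $y=0.56$. Also $Cc\leq1/3$ by \eqref{check}. So the subtracted term is at most $5q_0/18=5c/(18k)$, and Lemma~\ref{poisson} completes the proof.
\end{proof}

\begin{lemma}\label{welfare}
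Let $\eta_n=\EE\big(1-2/\ln(1/U_n)\big)^+$. For $n\geq2$, $0<\lambda\leq n$, and all $k$ and $q$,
\[
\beta_n(q)\geq\eta_nM(\lambda)\min(1,nq/\lambda).
\]
\end{lemma}
\begin{proof}
Suppose that $t\geq1$, $f_t>0$ and $h_{t+1}>0$. The ratio $h_{t+1}/h_t$ is the smallest of $t+1$ consecutive ratios whose product is $h_{t+1}$. Hence
\[
\frac{h_{t+1}}{f_t}=\frac1{h_t/h_{t+1}-1}\leq\frac1{\ln(h_t/h_{t+1})}\leq\frac{t+1}{\ln(1/h_{t+1})}\leq\frac{2t}{\ln(1/h_{t+1})}.
\]
Realize the highest value $T$ as the integer with $h_{T+1}<U_n\leq h_T$. Then
\[
\varphi(T)^+\geq T\big(1-2/\ln(1/U_n)\big)^+,
\]
and this also holds when $T=0$ or $h_{T+1}=0$. Both factors are nonincreasing in $U_n$. Chebyshev's association inequality and \eqref{virtual} give $\beta_n(q)\geq\eta_n\EE T=\eta_nM(nq)$.

Finally, $M$ is nondecreasing, and $M(\theta\lambda)\geq\theta M(\lambda)$ for $0\leq\theta\leq1$. For the latter, retain each success independently with probability $\theta$, and follow the variable that was largest.
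\end{proof}

The constants $\eta_n$ are positive and nondecreasing, and they tend to $1$ because $U_n\to0$. We now pass to a general distribution, which completes the proofs of Theorems~\ref{main} and~\ref{load}.

\begin{theorem1}
For every $k\geq1$ and every $F$ with $0<Rev_1(F)<\infty$:
\begin{enumerate}
\item $BRev_n(F^k)\geq SRev_1(F^k)\geq\frac1nSRev_n(F^k)$ for $n\geq3$;
\item $BRev_2(F^k)\geq\frac\rho2SRev_2(F^k)$;
\item $BRev_n(F^k)\geq\frac{\eta_nM(\lambda)}{(1+\lambda)k}SRev_n(F^k)$ for $n\geq2$ and $0<\lambda\leq n$.
\end{enumerate}
\end{theorem1}
\begin{proof}
Write $B=BRev_n(F^k)$. For each $q\in(0,1]$, the distribution $F$ stochastically dominates $Q_F(q)\cdot\Ber(q)$. So $B\geq Q_F(q)\beta_n(q)$, that is,
\begin{equation}\label{reduction}
R_F(q)\leq B\,\frac q{\beta_n(q)}.
\end{equation}

For the first claim, Lemma~\ref{three} gives $\beta_n(q)\geq kq$. Hence $kRev_1(F)\leq B$, and we use $Rev_n\leq nRev_1$.

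The second claim is trivial for $k=1$, so let $k\geq2$. Put $\Lambda=(\rho-\frac5{18k})^{-1}$. Let $\Psi$ be the concave function that rises linearly from $\Psi(0)=1/2$ to $\Psi(1.13)=\Lambda$ and is constant afterwards. Since $0.5+0.55\cdot1.13<1/\rho<\Lambda$, Lemmas~\ref{small} and~\ref{two} give $kq/\beta_2(q)\leq\Psi(kq)$ for all $q$. By \eqref{reduction}, $k\hat R_F(q)\leq B\Psi(kq)$. Now \eqref{myerson} yields
\[
SRev_2(F^k)\leq2B\int_0^1\Psi(kq)\,dq=2B\Lambda\Big(1-\frac{1.13}{2k}\Big(1-\frac1{2\Lambda}\Big)\Big).
\]
We have $\frac{1.13}2(1-\frac1{2\Lambda})\geq\frac{1.13}2(1-\frac\rho2)>0.313>\frac5{18\rho}$. So the right side is at most $2B\Lambda(1-\frac5{18\rho k})=2B/\rho$.

For the third claim, Lemma~\ref{welfare} and \eqref{reduction} give $R_F(q)\leq B(q+\lambda/n)/(\eta_nM(\lambda))$. This bound is affine and increasing, so it also holds for $\hat R_F$. Since $\EE U_{n-1}=1/n$, formula \eqref{myerson} gives $Rev_n(F)\leq B(1+\lambda)/(\eta_nM(\lambda))$.
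\end{proof}

\begin{proof}[Proof of Corollary~\ref{regimes}]
Write $c=\lambda k/n$. In the first case, let $\lambda\to0$ slowly enough that $c/\ln n\to\infty$. Exponential moments give $M(\lambda)\leq(\ln n+c(e^\theta-1))/\theta$ for every $\theta>0$, so $M(\lambda)\leq(1+o(1))c$. Theorem~\ref{load} then gives $r(n,k)\leq(1+o(1))/n$, and Theorem~\ref{main} gives the matching lower bound.

In the other two cases, let $t_0$ be the claimed asymptotic value of $k\,r(n,k)$. It suffices to show that $M(\lambda)\sim t_0$ for each fixed $\lambda$, since we can then let $\lambda\to0$ in the lower bound of Theorem~\ref{load} and $\lambda\to\infty$ in the upper bound. For large $n$, the tails of $\Bin(k,\lambda/n)$ satisfy
\[
M(\lambda)=\sum_{t\geq1}\big(1-(1-h_t)^n\big),\qquad e^{-2c}(c/t)^t\leq h_t\leq(ec/t)^t\quad(1\leq t\leq k).
\]
So $M(\lambda)\geq(1-o(1))t$ if $nh_t\to\infty$. Likewise $M(\lambda)\leq t-1+o(1)$ if $c/t\to0$ and $n(ec/t)^t\to0$.

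In the second case, put $L=\ln((n\ln n)/k)$. Then $L\to\infty$, $t_0=(\ln n)/L\to\infty$ and $c=o(\ln n)$. For fixed $\theta>0$ and $t=\lceil\theta t_0\rceil$ we have $t/c=\Theta(e^L/L)$, so both bounds on $h_t$ are $n^{-\theta+o(1)}$. Take $\theta$ close to $1$ on either side.

In the third case, both bounds on $h_t$ are $n^{-(1-\alpha)t+o(1)}$ for fixed $t$. Take $t=t_0$ and $t=t_0+1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bcv} J.-B. Baillon, R. Cominetti and J. Vaisman. A sharp uniform bound for the distribution of sums of Bernoulli trials. \emph{Combinatorics, Probability and Computing}, 25, 2016.
\bibitem{bcflw} H. Beyhaghi, L. Cai, Y. Feng, Y. Li and S. M. Weinberg. Competition complexity in multi-item auctions: Beyond VCG and regularity. \emph{EC}, 2025. arXiv:2506.09291.
\bibitem{br} J. Bulow and J. Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97, 1989.
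\bibitem{chakraborty} I. Chakraborty. Bundling decisions for selling multiple objects. \emph{Economic Theory}, 13, 1999.
\bibitem{ffr} M. Feldman, O. Friedler and A. Rubinstein. 99\% revenue via enhanced competition. \emph{EC}, 2018. arXiv:1801.02908.
\bibitem{hn} S. Hart and N. Nisan. Approximate revenue maximization with multiple items. \emph{Journal of Economic Theory}, 172, 2017. arXiv:1204.1846.
\bibitem{hoeffding} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27, 1956.
\bibitem{huang} Y. Huang. A Bulow--Klemperer theorem for bundling and improved approximation bounds for simple auctions. arXiv:2610.24973, 2026.
\bibitem{kupfer} R. Kupfer. A note on the ratio of revenues between selling in a bundle and separately. arXiv:1611.09613, 2016.
\bibitem{ms} P. K. Monteiro and B. F. Svaiter. Optimal auction with a general distribution: Virtual valuation without densities. \emph{Journal of Mathematical Economics}, 46, 2010.
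\bibitem{myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.
\bibitem{palfrey} T. R. Palfrey. Bundling decisions by a multiproduct monopolist with incomplete information. \emph{Econometrica}, 51, 1983.
\bibitem{rs} M. Raab and A. Steger. ``Balls into bins'': A simple and tight analysis. \emph{RANDOM}, 1998.
\bibitem{yao} A. C.-C. Yao. An $n$-to-1 bidder reduction for multi-item auctions and its applications. \emph{SODA}, 2015. arXiv:1406.3278.
\end{thebibliography}

\end{document}
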